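# How Far Can Multi-hop Reasoning Reach Under Linguistic Imperfections?

Claude

*Autonomous unpublished manuscript*

## Abstract

Khashabi et al. (2019) model multi-hop reasoning as testing connectivity in a hidden graph of $n$ meanings. Each meaning is expressed by $\lambda$ words, and only a noisy graph on the words is observed. Their possibility and impossibility results both place the critical rate of spurious edges near $1/n$, and they put the limit of reasoning at logarithmically many hops. We determine the limits over all algorithms and worst-case meaning graphs of bounded degree. For growing $\lambda$ and a vanishing rate of spurious edges, the largest feasible number of hops is $\exp((I+o(1))\lambda^2)$, where $I$ is an explicit function of the noise parameters. Below this horizon, long queries can be answered with vanishing error. Above it, no algorithm has an asymptotic advantage over guessing. For fixed $\lambda$, we find the noise threshold up to constant factors for every fixed number of hops $d\ge2$. We also show that any unbounded number of hops is then infeasible, however rare spurious edges are.

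## 1 Introduction

A reasoning system that chains facts from text must cope with missing links and with spurious ones. Khashabi, Sadeqi Azer, Khot, Sabharwal and Roth [1] formalized this difficulty as the *$d$-connectivity problem*. Given two words in a noisy linguistic graph, one must decide whether their hidden meanings are joined by a path of length $d$ or are disconnected.

Let $q$ be the probability of a spurious edge. Theorem 1 of [1] gives a useful algorithm when $q<1/(2e\lambda^2n\,\mathcal B(d)^2)$, where $\mathcal B(d)$ is the largest size of a ball of radius $d$ in the meaning graph. Their general limitation, Theorem 3, states that no algorithm succeeds when $q>c\log n/(\lambda n)$ and $d>\log n$.

At $q\approx1/(\lambda n)$, distances in the linguistic graph cease to be informative. A chain of meanings, however, produces much more than a path of words: it produces a *thick* path, with about $\lambda^2$ possible edges at each hop. Noise must be far denser to imitate such a structure. We work out when it can, and how long a chain can be before some part of it is thin enough to be imitated.

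**Contributions.**

**1. A Sharp Horizon.** For growing $\lambda$, we prove possibility and impossibility results whose bounds on $\log d$ match, including the leading constant (Theorems 1 and 2). In particular, the logarithmic barrier of [1, Theorem 3] fails once $\lambda$ is a large enough multiple of $\sqrt{\log\log n}$.

**2. The Noise Threshold for Fixed Replication.** For fixed $\lambda$ and $d$, we replace the tolerance $O(1/n)$ of [1, Theorem 1] by a polynomially larger one and prove it optimal (Theorem 3).

**3. A Stronger Limitation.** For fixed $\lambda$ and worst-case meaning graphs, we remove the lower bound on $q$ from [1, Theorem 3] and weaken $d>\log n$ to $d\to\infty$ (Theorem 3).

## 2 Overview of the Approach

**(A) Certifying a chain.** Consider a short stretch of a candidate chain. Try to divide its words into a left part, a right part and a *free* part. The first two should be almost non-adjacent, and the free part should have so few edges that noise could have supplied them. A chain that passes between two components of the meaning graph must admit such a division somewhere. Our algorithm looks for a chain that admits none.

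**(B) Losing a chain.** A stretch of a genuine chain admits such a division with probability $\exp(-(I+o(1))\lambda^2)$. When it does, its free words can be hidden in the noise. If two chains each contain such a stretch, their continuations can be exchanged with almost no effect on what is observed. The exchange changes the answer to the query.

### 2.1 Example

With three words per meaning and a three-hop query, the guarantee of [1] requires $q=O(1/n)$. The threshold is in fact $n^{-10/39}$.

For a second example, let $q=n^{-0.01}$ and let $\lambda$ be a large multiple of $\sqrt{\log n}$. Then queries of linear length can be answered with vanishing error, although the observed graph has diameter two with high probability.

## 3 Related Work

The model and the problem are due to [1], and we know of no later sharpening of their bounds. Connectivity with noisy queries has been studied [2], but there the nodes are known and queries can be repeated.

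The closest mathematical work concerns planted structures. Thresholds are known for hidden nearest-neighbor graphs [3], planted dense cycles [4], thick paths in Gaussian noise [5], and general planted subgraphs [6, 7]. Our noise thresholds have the edge-to-vertex-ratio form that this literature suggests. Those papers detect or recover a structure of known shape. Here both hypotheses contain an arbitrary unknown meaning graph, and a single hop can decide the answer. This is why a large-deviation horizon appears.

Several of our tools are classical. The condition on free words adapts the *safe extensions* of Shelah and Spencer [8, 9]. We verify it with a fractional orientation, in the spirit of Hakimi [10]. The principle that exponentially long sequences contain large deviations in short windows goes back to Erdős and Rényi [11]. We also use Cramér's change of measure and the second-moment method for testing, as in [12].

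## 4 The Meaning-Language Interface

The meaning graph $G_M$ has $n$ nodes and maximum degree at most $\Delta$. The $\lambda n$ words are partitioned into *clusters* of size $\lambda$, one for each meaning. Both $G_M$ and the partition are hidden.

As in the procedure NodePairConnectivity of [1], two words are adjacent in the observed graph $Y$ if they share a linguistic edge or are judged similar. The linguistic edges have parameters $p_+,p_-$, and the similarity judgments have parameters $\varepsilon_+,\varepsilon_-$. With $a\oplus b=a+b-ab$, put
$$p=p_+,\qquad s=1-\varepsilon_+,\qquad q=p_-\oplus\varepsilon_- .$$
Pairs of words are then edges of $Y$ independently, with probability

- $s$ if they have the same meaning;
- $p\oplus\varepsilon_-$ if their meanings are adjacent;
- $q$ otherwise.

We call pairs of the first two kinds *true*, and edges of the third kind *spurious*.

Throughout, $p,s\in(0,1)$ are fixed and $n\to\infty$. The other parameters may depend on $n$, subject to $0<q\to0$, $\Delta\ge3$ and $2\le d\le n/3$.

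## 5 Hypothesis Testing Setup

An algorithm receives $Y$, the parameters, and two words $w,w'$ with hidden meanings $m,m'$. The hypotheses are those of [1]:

- $h_1$: a simple path of length $d$ joins $m$ and $m'$ in $G_M$;
- $h_2$: $m$ and $m'$ are disconnected in $G_M$.

We study the best separation that holds for all meaning graphs and partitions:
$$\Gamma=\sup_{\mathcal A}\Big(\min_{h_1}\mathbb P[\mathcal A\text{ outputs }h_1]-\max_{h_2}\mathbb P[\mathcal A\text{ outputs }h_1]\Big).$$
This is the worst-case form of the $\gamma$-separation of [1]. If $\Gamma\to1$, both error probabilities vanish uniformly. If $\Gamma\to0$, no algorithm asymptotically improves on a coin toss.

## 6 Main Results (Informal)

Formal statements and complete proofs are in the supplemental material. When $\lambda$ grows, the relevant measure of noise is the limit $\tau$ of
$$\tau_n=\frac{\log n}{\lambda\log(1/q)} .$$
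Definition 4 gives an explicit rate $I(\tau)$. It equals $\log\frac1{1-p}$ for small $\tau$, and it is positive exactly when $\tau<p+s/2$.

**Theorem 1 (Possibility Result; Informal).** *Let $\lambda,d\to\infty$ and $\lambda\Delta=q^{-o(1)}$. If $d\le e^{(I(\tau)-\epsilon)\lambda^2}$, then $\Gamma\to1$.*

The next result shows that no algorithm can improve the exponent.

**Theorem 2 (Impossibility Result; Informal).** *Let $\lambda,d\to\infty$. If $d\ge e^{(I(\tau)+\epsilon)\lambda^2}$, or if $\tau>p+s/2$, then $\Gamma\to0$.*

For a comparison with [1], take $q=n^{-1/2}$, $d=\lceil\log n\rceil+1$, bounded $\Delta$, and
$$\lambda=\Big\lceil\sqrt{3\log\log n\big/\log\tfrac1{1-p}}\,\Big\rceil .$$
Both inequalities assumed in [1, Theorem 3] hold. Yet $\tau=0$, and Theorem 1 gives $\Gamma\to1$. That limitation therefore cannot hold uniformly in $\lambda$. For fixed $\lambda$ the picture is as follows.

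**Theorem 3 (Fixed Replication; Informal).** *Fix $\lambda$ and $\Delta$. For fixed $d$, the threshold for nonvanishing separation is $q=n^{-1/\rho}$, where*
$$\rho=\frac{d\lambda^2+(d+1)\binom\lambda2}{(d+1)\lambda-2}.\tag{1}$$
*At every noise level, $\Gamma$ is at most exponentially small in $d$.*

## 7 Implications and Practical Lessons

Within this model, redundancy is a powerful resource. At a fixed $\tau<p+s/2$, doubling $\lambda$ raises the horizon to roughly its fourth power.

The results also show which imperfection matters. For small $\tau$, the exponent depends only on the retention probability $p$, so removing more spurious edges does not improve it. Near $\tau=p+s/2$, spurious edges drive the exponent to zero.

These conclusions have limits. The impossibility results concern worst-case meaning graphs and the merged graph $Y$, in which similarity edges and linguistic edges look alike. The algorithm of Theorem 1 takes time $(\lambda n)^{O(\lambda)}$. We do not treat constant $q$, bounded $d$ with growing $\lambda$, or the critical windows.

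## 8 Conclusion

The reach of connectivity reasoning is set by the chance that a short stretch of a true chain is thin enough to be explained by noise. We computed the exponent of this chance and proved matching bounds. Whether a polynomial-time algorithm attains the same horizon remains open.

## References

[1] D. Khashabi, E. Sadeqi Azer, T. Khot, A. Sabharwal, D. Roth. On the possibilities and limitations of multi-hop reasoning under linguistic imperfections. arXiv:1901.02522.

[2] Y. Gu, X. Li, Y. Xu. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. arXiv:2502.04632.

[3] J. Ding, Y. Wu, J. Xu, D. Yang. Consistent recovery threshold of hidden nearest neighbor graphs. arXiv:1911.08004.

[4] C. Mao, A. S. Wein, S. Zhang. Information-theoretic thresholds for planted dense cycles. arXiv:2402.00305.

[5] I. Choi, P. Patil, A. Rinaldo. On statistical-computational gaps in graph combinatorial testing problems. arXiv:2610.41995.

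[6] E. Mossel, J. Niles-Weed, Y. Sohn, N. Sun, I. Zadik. Sharp thresholds in inference of planted subgraphs. arXiv:2302.14830.

[7] D. Lee, F. Pernice, A. Rajaraman, I. Zadik. The fundamental limits of recovering planted subgraphs. arXiv:2503.15723.

[8] S. Shelah, J. Spencer. Zero-one laws for sparse random graphs. *J. Amer. Math. Soc.* 1, 1988.

[9] J. Spencer. Threshold functions for extension statements. *J. Combin. Theory Ser. A* 53, 1990.

[10] S. L. Hakimi. On the degrees of the vertices of a directed graph. *J. Franklin Inst.* 279, 1965.

[11] P. Erdős, A. Rényi. On a new law of large numbers. *J. Analyse Math.* 23, 1970.

[12] L. Addario-Berry, N. Broutin, L. Devroye, G. Lugosi. On combinatorial testing problems. *Ann. Statist.* 38, 2010.

---

# Supplemental Material

Section A defines the rate, Section B states the results formally, and Sections C–E prove them.

## A Definitions: The Horizon Exponent

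**Notation.** Logarithms are natural, $\{t\}$ is the fractional part of $t$, and TV is total variation distance. In a given graph, $e(S)$ counts the edges inside $S$, and $e(S,S')$ counts the edges between disjoint sets. We write
$$e(S\mid S')=e(S)+e(S,S').$$
For $a\in(0,1)$ and $\theta\ge0$, let
$$\psi_a(\theta)=-\log(1-a+ae^{-\theta}).$$
This function is increasing and strictly concave, with $\psi_a(0)=0$ and $\psi_a'(0)=a$. Put $I_0=\psi_p(\infty)=\log\frac1{1-p}$ and $\tau_c=p+s/2$.

**Definition 4.** For $t\ge0$, let $b(t)=\frac12\big(t+\{t\}(1-\{t\})\big)$ and
$$\Lambda_t(\theta)=(t+1)\psi_p(\theta)+b(t)\psi_s(\theta)-\tau t\theta .$$
The *horizon exponent* is
$$I(\tau)=\min\Big\{I_0,\ \inf_{t\ge1}\ \sup_{\theta\ge0}\Lambda_t(\theta)\Big\}.$$

The first term is the cost of losing every edge of one hop. The second is the cost of thinning $t$ clusters, possibly including a fraction of one, until noise can imitate them.

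**Lemma 5.** *We have $I(\tau)>0$ for $\tau<\tau_c$ and $I(\tau)=0$ for $\tau\ge\tau_c$. Moreover, $I(\tau)\to0$ as $\tau\uparrow\tau_c$, and $I(\tau)=I_0$ for all small enough $\tau\ge0$.*

*Proof.* Let $h(\theta)=\psi_p(\theta)+\psi_s(\theta)/2-\tau\theta$. Then $\Lambda_t\ge\psi_p+th$, with equality for integer $t$.

If $\tau<\tau_c$, some $\theta>0$ has $h(\theta)>0$, so $I\ge\psi_p(\theta)>0$.

If $\tau\ge\tau_c$, then $h$ decreases strictly from $0$. For any $a>0$ and all large integers $t$,
$$0\le\sup\Lambda_t\le\max\{\psi_p(a),\,I_0+th(a)\}=\psi_p(a).$$
Hence $I=0$. Each $\sup\Lambda_t$ is finite and convex in $\tau>0$, so $I$ is upper semicontinuous there. This gives the limit at $\tau_c$.

Finally, choose $\theta$ with $\psi_p(\theta)=I_0/2$. If $\tau\theta\le\psi_s(\theta)/2$, then $\Lambda_t(\theta)\ge I_0$ for all $t\ge1$. ∎

## B Main Results (Formal)

The standing assumptions of Section 4 apply. In Theorems 6 and 7, $\lambda\to\infty$, $d\to\infty$, $\tau_n\to\tau\in[0,\infty)$, and $\epsilon>0$ is fixed.

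### B.1 Possibility of Accurate Connectivity Reasoning

**Theorem 6 (formal statement of Theorem 1).** *If $\log(\lambda\Delta)=o(\log(1/q))$ and $\log d\le(I(\tau)-\epsilon)\lambda^2$, then $\Gamma\to1$. This is attained in time $(\lambda n)^{O(\lambda)}$.*

### B.2 Limits of General Algorithms

**Theorem 7 (formal statement of Theorem 2).** *If $\log d\ge(I(\tau)+\epsilon)\lambda^2$, or if $\tau>\tau_c$, then $\Gamma\to0$.*

### B.3 Fixed Replication

**Theorem 8 (formal statement of Theorem 3).** *Fix $\lambda\ge1$ and $\Delta$, and let $\rho$ be as in (1).*

*(a) If $d$ is fixed and $nq^\rho\to0$, then $\liminf\Gamma\ge p^{d\lambda^2}s^{(d+1)\binom\lambda2}>0$. This is attained in polynomial time.*

*(b) If $d$ is fixed and $nq^\rho\to\infty$, then $\Gamma\to0$.*

*(c) For every $d$, whenever $q\le\min(p,s)$, we have $\Gamma\le\big(1-(1-p)^{2\lambda^2}\big)^d$.*

## C Proofs: Possibility of Accurate Connectivity Reasoning

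Assume the hypotheses of Theorem 6. They force $I(\tau)>0$, so $\tau<\tau_c$. The algorithm uses two constants, $\sigma\in(\tau,\tau_c)$ and an integer $K\ge4$, which are chosen in the final proof. All estimates are uniform over meaning graphs and partitions.

### C.1 Noise Cannot Forge a Firm Chain

The *pieces* of a set $S$ of words are the components of the graph of true pairs on $S$. Let $c(S)$ be their number.

**Lemma 9.** *With probability $1-o(1)$, every set $S$ of at most $K\lambda$ words satisfies the following.*

*(a) $S$ spans at most $\sigma\lambda\,c(S)$ spurious edges.*

*(b) If $c(S)=1$, each of $w,w'$ has at most $\sigma\lambda$ spurious edges to $S$.*

*Proof.* The graph of true pairs has degree at most $\Delta'=\lambda(\Delta+1)$. A piece with $j$ words is determined by a starting word and a walk of $2(j-1)$ steps around a spanning tree. There are at most $2^{K\lambda}$ sequences of piece sizes. So the number of sets with $c$ pieces is at most
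$$(\lambda n)^c(2\Delta'^2)^{K\lambda}\le n^c(2\lambda\Delta'^2)^{K\lambda}=q^{-\tau_n\lambda c-o(\lambda)}.$$
A given such set violates (a) with probability at most
$$\big((K\lambda)^2q\big)^{\sigma\lambda c}=q^{(\sigma-o(1))\lambda c}.$$
The same bound with $c=1$ applies to each of the two events in (b). Finally, $\sum_{c\ge1}q^{(\sigma-\tau-o(1))\lambda c}\to0$. ∎

**Definition 10.** A *split* of $S$ is a partition $S=L\cup F\cup R$, with empty parts allowed, such that
$$e(L,R)\le\lambda^{7/4},\qquad e(F'\mid L\cup R)\le\sigma\lambda|F'|+\lambda^{7/4}\quad\text{for all }F'\subseteq F.$$
Its *size* is $|F|+\min(|L|,|R|)$.

Call a piece *large* if it has more than $\sqrt\lambda$ words.

**Lemma 11.** *Suppose that the event of Lemma 9 holds, $n$ is large, and $|S|\le K\lambda$. Distribute the large pieces of $S$ between $L$ and $R$ in any way, and let $F$ be the rest of $S$. The result is a split.*

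*Proof.* There are at most $K\sqrt\lambda$ large pieces. All $L$–$R$ edges are spurious, so Lemma 9(a) for $L\cup R$ gives $e(L,R)\le\sigma K\lambda^{3/2}$.

The set $L\cup R\cup F'$ has at most $K\sqrt\lambda+|F'|$ pieces. It therefore spans at most $\sigma\lambda|F'|+\sigma K\lambda^{3/2}$ spurious edges. At most $K\lambda^{3/2}$ true pairs in $S$ meet $F$. Both requirements follow, since $\lambda^{3/2}=o(\lambda^{7/4})$. ∎

**Definition 12.** A *chain* is a sequence $U_0,\dots,U_d$ of sets of $\lambda$ words, any $K$ consecutive ones pairwise disjoint. A *window* is the union of $K$ consecutive sets. The chain is *firm* if:

- **(F1)** every split of every window has size at most $K\lambda/3$;
- **(F2)** every split of the first or last window has size at most $s\lambda/8$;
- **(F3)** $w$ has at least $(p+3s/4)\lambda$ neighbors in the first window, and $w'$ has at least that many in the last.

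**The algorithm** outputs $h_1$ exactly when $Y$ contains a firm chain. Each condition concerns one window and can be checked in time $2^{O(\lambda)}$. Dynamic programming over $K$-tuples of $\lambda$-sets therefore takes time $(\lambda n)^{O(\lambda)}$.

**Lemma 13.** *Under $h_2$, on the event of Lemma 9 and for large $n$, there is no firm chain.*

*Proof.* Suppose that there is one. Call a word *inside* if its meaning lies in the component of $m$, and *outside* otherwise. Each piece is entirely inside or entirely outside.

In any window, put the large inside pieces in $L$ and the large outside pieces in $R$. By Lemma 11 and (F1), the number of inside words is at most $K\lambda/3$ or at least $2K\lambda/3$. This number changes by at most $\lambda<K\lambda/3$ between consecutive windows. So the same alternative holds for all windows.

Now consider the first window. Start with all its large pieces in $R$ and move them to $L$ one at a time. By (F2), initially $|F|+|L|\le s\lambda/8$. At the end, $|F|+|L|=K\lambda$. Let $P$ be the piece whose move first makes $|F|+|L|>s\lambda/8$. After this move, (F2) forces $|F|+|R|\le s\lambda/8$. Hence $P$ contains all but at most $s\lambda/4$ words of the window.

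By (F3), $w$ has at least $(p+s/2)\lambda>\sigma\lambda$ neighbors in $P$. By Lemma 9(b), one of them forms a true pair with $w$, so $P$ is inside.

The same argument shows that all but at most $s\lambda/4$ words of the last window have meanings in the component of $m'$. These words are outside. The first and last windows thus satisfy different alternatives, a contradiction. ∎

### C.2 The True Chain Is Firm

Under $h_1$, let $U_0,\dots,U_d$ be the clusters along a path from $m$ to $m'$. Then $Y$ contains a random graph $Y_0$ with independent edges, of probability $s$ within each $U_i$ and $p$ between consecutive clusters. A split in $Y$ is also a split in $Y_0$. So it suffices to show that this chain is firm in $Y_0$.

Fix a partition $L\cup F\cup R$ of a window. Let $l_h,f_h,r_h$ be the fractions of $U_h$ in the three parts. For an interval $[i,j]$ of indices in the window, define
$$t=\sum_{h=i}^jf_h,\qquad A=\sum_{h=i}^{j-1}\big(1-(1-f_h)(1-f_{h+1})\big),\qquad B=\sum_{h=i}^j\Big(f_h-\frac{f_h^2}2\Big),$$
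$$C=\sum_{h=i}^{j-1}(l_hr_{h+1}+r_hl_{h+1}),\qquad D=\sum_{h=i}^jl_hr_h .$$

**Lemma 14.** *For any such interval and any $\theta,\theta'\ge0$ in a fixed bounded range, the partition is a split in $Y_0$ with probability at most*
$$\exp\Big(-\lambda^2\big[A\psi_p(\theta)+B\psi_s(\theta)+C\psi_p(\theta')+D\psi_s(\theta')-\sigma t\theta-o(1)\big]\Big).$$

*Proof.* Within $U_i\cup\dots\cup U_j$, let $X$ count the edges meeting $F$, and let $X'$ count the $L$–$R$ edges. These counts involve disjoint sets of pairs. The first has $A\lambda^2$ trials of probability $p$ and $B\lambda^2+O(\lambda)$ trials of probability $s$. The corresponding numbers for $X'$ are $C\lambda^2$ and $D\lambda^2$.

Take $F'=F\cap(U_i\cup\dots\cup U_j)$ in Definition 10. For a split, $X\le\sigma t\lambda^2+\lambda^{7/4}$ and $X'\le\lambda^{7/4}$. Now apply Markov's inequality to $e^{-\theta X-\theta'X'}$. ∎

**Lemma 15.** *(a) For every interval, $B\ge b(t)\ge t/2$.*

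*(b) For the whole window, $A\ge(1-1/K)t$.*

*(c) If $i<j$ and $l_i,r_j\ge1-\beta$, then $A+C\ge1+t-4\beta$ and $C\ge(1-t)_+-2\beta$. The same holds with $L$ and $R$ exchanged.*

*Proof.* (a) Numbers in $[0,1]$ with sum $t$ have sum of squares at most $\lfloor t\rfloor+\{t\}^2$.

(b) Choose an index at which $f_h$ is smallest, and assign each consecutive pair to its member farther from that index. This gives $A\ge\sum_h\max(f_h,f_{h+1})\ge t-\min_hf_h\ge(1-1/K)t$.

(c) Choose one word uniformly and independently from each of $U_i,\dots,U_j$, and record which part it lies in. Let $N_F$ count the letters $F$. Let $N_C$ count the consecutive pairs $LR$ or $RL$, and let $N$ count the consecutive pairs other than $LL$ and $RR$. Their means are $t$, $C$ and $A+C$, respectively.

We always have $N\ge N_F-1$. With probability at least $1-2\beta$, the sequence starts with $L$ and ends with $R$. In that case $N_F+N_C\ge1$. In that case also $N\ge N_F+1$: a maximal run of $k$ letters $F$ meets $k+1$ pairs, and if there is no such run then $N_C\ge1$. Taking expectations gives both bounds. ∎

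*Proof of Theorem 6.* Write $I=I(\tau)$. We choose the constants in the following order.

1. Fix $\sigma_0\in(\tau,\tau_c)$ and $\theta_0>0$ with $g:=\psi_p(\theta_0)+\psi_s(\theta_0)/2-\sigma_0\theta_0>0$. Put $c_0=\min\{g/2,\psi_p(\theta_0),\psi_s(\theta_0)\}$ and $T=\max\{1,I/c_0\}$.
2. Choose $\Theta$ such that $\psi_p(\Theta)>I-\epsilon/4$ and $\max_{0\le\theta\le\Theta}\Lambda_t(\theta)>I-\epsilon/4$ for all $t\in[1,T]$. This is possible because the open sets $\{t:\Lambda_t(\theta)>I-\epsilon/4\}$ cover the compact interval $[1,T]$.
3. Choose $\sigma\in(\tau,\sigma_0]$ with $(\sigma-\tau)T\Theta\le\epsilon/4$.
4. Choose $K>3T$ so large that $\psi_p(\theta_0)/K\le g/2$, and that $\beta:=T/(K/3-T)$ satisfies $\beta<1/2$ and $4\beta I_0\le\epsilon/4$.

For a partition of a window, let $Z=t+C+D$, computed over the whole window. Lemma 14 with $\theta=\theta'=\theta_0$ and Lemma 15(a,b) give
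$$\mathbb P[\text{split}]\le e^{-(c_0Z-o(1))\lambda^2}.\tag{2}$$
Each window has only $3^{K\lambda}=e^{o(\lambda^2)}$ partitions.

*Conditions (F2) and (F3).* If $Z=0$, the window lies entirely in $L$ or entirely in $R$. By compactness of the set of profiles $(l_h,f_h,r_h)_h$, the quantity $Z$ is bounded below by a positive constant on partitions of size at least $s\lambda/8$. So (2) gives (F2) with probability $1-o(1)$.

The degrees of $w$ and $w'$ in $Y_0$ are $(p+s+o(1))\lambda$ in probability. This gives (F3).

*Condition (F1).* Consider a partition of size greater than $K\lambda/3$. If $Z\ge T$, then by (2) it is a split with probability at most $e^{-(I-o(1))\lambda^2}$.

Suppose instead that $Z<T$. Over the window, $\sum l_h>K/3-T$, while $\sum l_h(1-l_h)\le t+D<T$. Hence some $l_i\ge1-\beta$. Likewise some $r_j\ge1-\beta$, and $i\ne j$ because $\beta<1/2$.

From now on, compute $t,A,B,C$ over the interval between $i$ and $j$. We still have $t\le T$. Apply Lemma 14 with $\theta\le\theta'=\Theta$. We have
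$$A\psi_p(\theta)+C\psi_p(\Theta)=(A+C)\psi_p(\theta)+C\big(\psi_p(\Theta)-\psi_p(\theta)\big).$$
By Lemma 15(a,c), the bracket in Lemma 14 is therefore at least
$$\Lambda_t(\theta)+(1-t)_+\big(\psi_p(\Theta)-\psi_p(\theta)\big)-4\beta I_0-(\sigma-\tau)T\Theta-o(1).$$
If $t\ge1$, the first two terms sum to $\Lambda_t(\theta)$. If $t<1$, they sum to at least $t\Lambda_1(\theta)+(1-t)\psi_p(\Theta)$. In both cases, step 2 provides a $\theta\le\Theta$ for which their sum exceeds $I-\epsilon/4$. The bracket is then at least $I-3\epsilon/4-o(1)$.

A union bound shows that (F1) fails with probability at most
$$d\,3^{K\lambda}e^{-(I-3\epsilon/4-o(1))\lambda^2}\to0 .$$
So the algorithm is correct with probability $1-o(1)$ under $h_1$. Lemmas 9 and 13 give the same under $h_2$. ∎

## D Proofs: Limitations of General Reasoning

We first state three lemmas and derive Theorem 7. The two longer lemma proofs follow in Section D.2.

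### D.1 Main Argument

When $q\le\min(p,s)$, we may generate $Y$ as the union of two independent graphs. One is an Erdős–Rényi graph of edge probability $q$ on all words. The other is a *planted graph* $H$ on the true pairs. Its edge probabilities are $s'$ within clusters and $p'$ between adjacent clusters, where
$$1-s'=\frac{1-s}{1-q},\qquad 1-p'=\frac{1-p}{1-p_-}.$$
Note that $s'\le s$, $p'\le p$, $s'\to s$ and $p'\to p$.

Regard $H$ as a graph on $V(G_M)\times\{1,\dots,\lambda\}$, with $(m,1)$ and $(m',1)$ *marked*, in that order. Name the marked vertices $w,w'$, assign the other words uniformly at random, and add the Erdős–Rényi edges. Let $Q(H)$ be the law of the resulting graph. It depends only on the isomorphism type of the marked graph $H$.

**Lemma 16.** *For $i=1,2$, let $H_i$ be the marked planted graph of a random instance satisfying $h_i$. Under any coupling, $\Gamma\le\mathbb E\,\mathrm{TV}(Q(H_1),Q(H_2))$.*

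*Proof.* The worst-case separation of an algorithm is at most its separation between the two mixtures. This is at most their total variation distance, which is jointly convex. ∎

**Lemma 17 (Hiding).** *Let $F$ be a set of unmarked vertices of $H$ such that $e(F'\mid V(H)\setminus F)\le\kappa|F'|$ for all $F'\subseteq F$. Suppose that $H$ has at least $M\ge1$ unmarked isolated vertices outside $F$. Let $H^-$ be obtained by deleting every edge that meets $F$. Then*
$$\mathrm{TV}\big(Q(H),Q(H^-)\big)\le\tfrac12\sqrt{\exp\big(|F|^2q^{-\kappa}/M\big)-1}.$$

**Definition 18.** A *block* is a path of $r$ meanings, together with a partition $L\cup F\cup R$ of its $r\lambda$ vertices. We require that $L$ contains the first cluster and that $R$ equals the last. The block is *$u$-weak* if its planted graph has no $L$–$R$ edge and satisfies
$$e(F'\mid L\cup R)\le u\lambda|F'|\quad\text{for all }F'\subseteq F.$$

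Weakness does not depend on the edges inside the last cluster.

**Lemma 19 (Weak Blocks).** *Let $\lambda\to\infty$ and $\delta>0$. There are constants $r,u$ and a block of $r$ meanings, with either $F=\emptyset$ or $0<u<\tau$, that is $u$-weak with probability at least $e^{-(I(\tau)+\delta)\lambda^2}$ for large $n$. If $\tau>\tau_c$, the probability can be made $1-o(1)$.*

*Proof of Theorem 7.* Take the block from Lemma 19 with $\delta=\epsilon/2$, and let $\omega$ be the probability that it is weak. Under either hypothesis of the theorem, $\omega d\to\infty$. Put $\ell=\sqrt{d/\omega}$ and $a=\lfloor\sqrt{\ell d}\rfloor$. Then
$$\ell\omega\to\infty,\qquad \ell=o(a),\qquad a=o(d).$$

*The instances.* A *strand* is a path of meanings built by joining blocks end to end, stopping with probability $1/\ell$ after each block. Take two independent strands. By Markov's inequality, with probability $1-o(1)$ each has at most $a$ meanings.

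Join a new meaning $m$ to the start of strand 1 by a path of length $d-a$. On each of $a$ disjoint edges of that path, add a triangle using one new meaning. The start of strand 1 can now be reached from $m$ by a simple path of any length in $[d-a,d]$. Leave all remaining meanings isolated. For large $n$ there are at least $n/2$ of these, and the maximum degree is $3$.

If $m'$ is the end of strand 1, then $h_1$ holds. If $m'$ is the end of strand 2, then $h_2$ holds. When a strand is too long, substitute any fixed valid instance. This affects the bound in Lemma 16 by $o(1)$.

*The coupling.* A strand has no weak block with probability at most $\sum_{j\ge1}\ell^{-1}(1-\omega)^j\le1/(\ell\omega)=o(1)$.

If a strand has a weak block, define its *tail* to be the last cluster of its first weak block and all later clusters, with the planted edges among them. The remaining data form its *head*. The stopping rule is memoryless, and weakness ignores the edges inside the last cluster. So, given both heads, the two tails are independent and identically distributed. Exchanging the tails whenever both exist therefore preserves the joint law of the meaning graph and the planted graph.

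Let $H_1$ be the original planted graph, with $m'$ at the end of strand 1. Let $H_2$ be the graph after the exchange, with $m'$ at the end of strand 2. In both graphs, $m'$ lies at the end of the same tail.

Let $F$ be the union of the free parts of the first weak blocks of the two strands. Deleting the edges that meet $F$ detaches both tails from their heads. Hence $H_1^-$ and $H_2^-$ are isomorphic as marked graphs, and $Q(H_1^-)=Q(H_2^-)$. If $F=\emptyset$, Lemma 16 finishes the proof.

*Hiding the free parts.* Otherwise $0<u<\tau$. Since $q\to0$, we then have $\lambda=\log n/(\tau_n\log(1/q))=o(\log n)$.

The first vertex of each isolated meaning is isolated in the planted graph independently, with probability at least $(1-s)^\lambda$. So with probability $1-o(1)$, there are at least $M=\frac n4(1-s)^\lambda=n^{1-o(1)}$ such vertices. Also $|F|=O(\lambda)$ and $q^{-u\lambda}=n^{u/\tau_n}$. Therefore
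$$|F|^2q^{-u\lambda}/M\le n^{u/\tau-1+o(1)}\to0 .$$
Apply Lemma 17 with $\kappa=u\lambda$ to both $H_1$ and $H_2$. With probability $1-o(1)$, this gives $\mathrm{TV}(Q(H_1),Q(H_2))=o(1)$. By Lemma 16, $\Gamma\to0$. ∎

### D.2 Auxiliary Lemmas and Proofs

*Proof of Lemma 17.* Let $W$ be the set of words assigned to $F$ and to the unmarked isolated vertices. Condition on $W$ and on the words assigned to all other vertices.

Pairs that avoid $W$ have the same law in both models and are independent of the other pairs. Under $H^-$, the pairs meeting $W$ are independent $\mathrm{Bern}(q)$ variables. Under $H$, a uniform injection $\phi:F\to W$ also forces a set $E_\phi$ of these pairs to be edges. The likelihood ratio is $\mathbb E_\phi\prod_{e\in E_\phi}(Y_e/q)$. Hence, for independent $\phi,\phi'$,
$$1+\chi^2=\mathbb E\,q^{-|E_\phi\cap E_{\phi'}|}.$$

Let $F'=\{v\in F:\phi(v)\in\phi'(F)\}$. Every endpoint in $W$ of a common edge lies in $\phi(F')$. Thus
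$$|E_\phi\cap E_{\phi'}|\le e(F'\mid V(H)\setminus F)\le\kappa|F'|.$$
A given $j$-subset of $F$ is contained in $F'$ with probability at most $(|F|/M)^j$. So
$$1+\chi^2\le\sum_j\binom{|F|}j\Big(\frac{|F|q^{-\kappa}}M\Big)^j\le\exp\big(|F|^2q^{-\kappa}/M\big).$$
Use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and average over the conditioning. ∎

*Proof of Lemma 19.* If $I(\tau)=I_0$, take $r=2$ and $F=\emptyset$. The block is weak with probability $(1-p')^{\lambda^2}\ge e^{-I_0\lambda^2}$. So assume that $I(\tau)<I_0$. Then $\tau>0$ by Lemma 5.

*Step 1: choosing thinner densities.* Let $\mathrm{kl}$ denote the relative entropy between Bernoulli laws. We claim that there are $t\ge1$ and $x,y\in(0,1)$ with
$$u_0:=\frac{(t+1)x+b(t)y}t<\tau,\qquad (t+1)\,\mathrm{kl}(x,p)+b(t)\,\mathrm{kl}(y,s)<I(\tau)+\frac\delta2.\tag{3}$$

If $\tau>\tau_c$, take $x=p$, $y=s$ and a large integer $t$.

Otherwise, choose $t$ with $\sup\Lambda_t<I(\tau)+\delta/2$. The function $\Lambda_t$ is strictly concave and tends to $-\infty$, so it has a maximizer $\theta^*\ge0$, and $\theta^*\Lambda_t'(\theta^*)=0$. Take $\theta$ slightly larger than $\theta^*$, and set $x=\psi_p'(\theta)$ and $y=\psi_s'(\theta)$. The first inequality in (3) says that $\Lambda_t'(\theta)<0$. Since $\mathrm{kl}(\psi_a'(\theta),a)=\psi_a(\theta)-\theta\psi_a'(\theta)$, the left side of the second equals $\Lambda_t(\theta)-\theta\Lambda_t'(\theta)$. This tends to $\Lambda_t(\theta^*)$ as $\theta\downarrow\theta^*$, which proves the claim.

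Write $t=k+f$ with $k=\lfloor t\rfloor\ge1$, so that $b(t)=k/2+f(1-f/2)$. We may also assume that
$$f=0\quad\text{or}\quad x+y(1-f/2)\le u_0.\tag{4}$$
Indeed, if (4) fails, then
$$(k+1)x+ky/2=tu_0-f\big(x+y(1-f/2)\big)<ku_0 .$$
In that case, replacing $t$ by $k$ preserves both inequalities in (3).

*Step 2: the block.* Take $r=k+3$ clusters $U_{-1},U_0,\dots,U_{k+1}$. Let $F_0$ consist of $\lfloor f\lambda\rfloor$ vertices of $U_0$, and let $F_i=U_i$ for $1\le i\le k$. Put
$$F=F_0\cup\dots\cup F_k,\qquad L=U_{-1}\cup(U_0\setminus F_0),\qquad R=U_{k+1}.$$
No true pair joins $L$ to $R$. Up to $O(\lambda)$, the true pairs meeting $F$ number $(t+1)\lambda^2$ between clusters and $b(t)\lambda^2$ within clusters. Let $\tilde{\mathbb P}$ be the law that gives these pairs probabilities $x$ and $y$, respectively, and leaves the others unchanged.

*Step 3: charging edges to vertices.* For $0\le i\le k$, define
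$$z_i=f\big(u_0-x-y(1-f/2)\big)+i\,(u_0-x-y/2).$$
We have $z_0\ge0$ by (4), and $z_k=tu_0-tx-b(t)y=x$. The sequence increases because $b(t)\ge t/2$. Hence $0\le z_i\le x$ for all $i$. Moreover, $(t+1)/t\le2$ and $b(t)/t\le1-f/2$, so $u_0\le2x+y(1-f/2)$. This gives $z_0\le fx$.

Distribute one unit of charge for each edge meeting $F$, as follows.

- An edge with one endpoint in $F$ charges that endpoint fully.
- An edge inside some $F_i$ charges each endpoint $1/2$.
- An edge between $F_i$ and $F_{i+1}$ charges its endpoint in $F_i$ the amount $z_i/x$ if $i\ge1$, and $z_0/(fx)$ if $i=0$. The other endpoint receives the remainder.

Under $\tilde{\mathbb P}$, the expected charge of a vertex, divided by $\lambda$, tends to
$$x+y(1-f)+\frac{yf}2+\frac{z_0}f=u_0\qquad\text{in }F_0\ (\text{when }f>0),$$
$$(x-z_{i-1})+\frac y2+z_i=u_0\qquad\text{in }F_i,\ 1\le i\le k.$$
Each charge is a sum of at most $3\lambda$ independent variables in $[0,1]$. Fix $u\in(u_0,\tau)$. By Hoeffding's inequality and a union bound over $O(\lambda)$ vertices, all charges are at most $u\lambda$ with $\tilde{\mathbb P}$-probability $1-o(1)$. Every edge counted by $e(F'\mid L\cup R)$ charges only vertices of $F'$. So on this event the block is $u$-weak.

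If $\tau>\tau_c$, the same computation applies directly to the actual law, because $p'\to x$ and $s'\to y$. This proves the last assertion of the lemma.

*Step 4: changing measure.* Under $\tilde{\mathbb P}$, the variable $\log(d\tilde{\mathbb P}/d\mathbb P)$ is a sum of $O(\lambda^2)$ bounded independent terms. By (3), its mean is at most $(I(\tau)+\delta/2+o(1))\lambda^2$. By Chebyshev's inequality, it is at most $(I(\tau)+2\delta/3)\lambda^2$ with $\tilde{\mathbb P}$-probability $1-o(1)$. Together with Step 3, this gives
$$\mathbb P[\text{the block is }u\text{-weak}]\ge(1-o(1))\,e^{-(I(\tau)+2\delta/3)\lambda^2}.\qquad∎$$

## E Proofs: Fixed Replication

Let $\mathcal T$ be the complete thick path. It has clusters $U_0,\dots,U_d$ of size $\lambda$, and it contains every edge within a cluster or between consecutive clusters. Choose one *root* in $U_0$ and one in $U_d$. With $v=(d+1)\lambda$, the graph $\mathcal T$ has $\rho(v-2)$ edges.

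**Lemma 20.** *In $\mathcal T$, every nonempty set $S$ satisfies $e(S)\le\rho(|S|-1)$. If $S$ contains both roots, then $e(S)\le\rho(|S|-2)$.*

*Proof.* With $x_i=|S\cap U_i|$, put
$$\Phi=e(S)-\rho|S|=\sum_ix_ix_{i+1}+\sum_i\binom{x_i}2-\rho\sum_ix_i .$$
This is convex in each coordinate, and it equals $-2\rho$ when $S$ is all of $\mathcal T$.

For the first claim, pick $j$ with $x_j\ge1$. Without decreasing $\Phi$, move every other coordinate to $0$ or $\lambda$. If one of them is $\lambda$, move $x_j$ to $0$ or $\lambda$. Otherwise move $x_j$ to $1$ or $\lambda$. We reach either a single vertex, where $\Phi=-\rho$, or a union of $k\ge1$ full clusters, where
$$\Phi\le(k-1)\lambda^2+k\binom\lambda2-\rho k\lambda .$$
The right side is affine in $k$. At $k=d+1$ it equals $-2\rho$. At $k=1$ it equals $(\lambda-1)(\lambda/2-\rho)-\rho$, which is at most $-\rho$ because $\rho\ge d\lambda/(d+1)\ge\lambda/2$. This proves the first claim.

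For the second claim, $x_0,x_d\ge1$. Move the interior coordinates to $0$ or $\lambda$ without decreasing $\Phi$. If one of them is $0$, then $S$ consists of two nonempty non-adjacent parts, and the first claim gives $\Phi\le-2\rho$.

Otherwise all interior clusters are full. For $\lambda=1$, the set $S$ is then all of $\mathcal T$. For $\lambda\ge2$, we have
$$(v-2)\Big(\frac{3\lambda}2-\rho\Big)=\lambda\Big(\frac{d+1}2+\lambda-3\Big)\ge0 .$$
Raising $x_0$ to $\lambda$ therefore changes $\Phi$ by
$$(\lambda-x_0)\Big(\lambda+\frac{\lambda+x_0-1}2-\rho\Big)\ge0 .$$
The same holds for $x_d$. So again $\Phi\le-2\rho$. ∎

*Proof of Theorem 8.* **(a)** Output $h_1$ exactly when $Y$ contains a copy of $\mathcal T$ with roots $w,w'$. Exhaustive search takes polynomial time. Under $h_1$, such a copy exists with probability at least $p^{d\lambda^2}s^{(d+1)\binom\lambda2}$.

Under $h_2$, consider an injection of $V(\mathcal T)$ into the words that sends the roots to $w,w'$. The edges of $\mathcal T$ that are sent to true pairs divide $V(\mathcal T)$ into $k$ components. The roots lie in different components, so $k\ge2$.

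Since $\lambda$ and $\Delta$ are fixed, the image of one vertex determines the image of its component up to $O(1)$ choices. So there are $O(n^{k-2})$ injections with $k$ components. By Lemma 20, the number of edges of $\mathcal T$ between components is at least
$$\rho(v-2)-\rho(v-k)=\rho(k-2).$$
It is also at least one, because $\mathcal T$ is connected. All these edges must appear in $Y$ as spurious edges. The expected number of copies is therefore
$$O\Big(q+\sum_{k=3}^v(nq^\rho)^{k-2}\Big)\to0 .$$

**(b)** Let $G_M$ consist of two disjoint paths of length $d$ and isolated meanings. Let $m$ be the start of the first path. Let $m'$ be the end of the first path under $h_1$, and the end of the second under $h_2$. Use the same planted edges in both cases.

In each case, let $F$ be the set of unmarked vertices in the clusters of the two paths. Lemma 20, applied to each path separately, shows that the condition of Lemma 17 holds with $\kappa=\rho$. With probability $1-o(1)$, the isolated meanings supply $M=\Omega(n)$ isolated vertices. Then $|F|^2q^{-\rho}/M\to0$.

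After the edges meeting $F$ are deleted, every vertex of both paths is isolated, since $d\ge2$. So $H_1^-$ and $H_2^-$ are isomorphic as marked graphs. Lemmas 16 and 17 give $\Gamma\to0$.

**(c)** Use the same two instances. At each of the $d$ hops, independently, both paths have no planted edge across that hop with probability $(1-p')^{2\lambda^2}\ge(1-p)^{2\lambda^2}$.

If there is such a hop, exchange the portions of the two paths after the first one. This preserves the law of the planted graph. Let $H_1$ be the original graph, marked as under $h_1$, and let $H_2$ be the exchanged graph, marked as under $h_2$. Whenever such a hop exists, $H_1$ and $H_2$ are isomorphic as marked graphs. Lemma 16 now gives $\Gamma\le\big(1-(1-p)^{2\lambda^2}\big)^d$. ∎
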